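\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Deterministic PAC-Bayesian bounds for deep networks\\
via a single noise-resilience test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagarajan and Kolter (2019) bounded the test error of a deterministic ReLU
network of depth $D$ in terms of its layer norms, Jacobian norms and
pre-activations on the training data. Their proof carries about $4D$ conditions
from the training data to the test data, one after another. We give a short proof
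that applies the PAC-Bayesian theorem to just one loss, which records whether the
\emph{noisy} network passes a resilience test. The rest is a telescoping identity
and the tail bound for a scalar Gaussian. The resulting bound is stronger than the
original: the leading factor $D$ disappears, and so do both terms that measure the
stability of the Jacobians. The same approach proves their abstract theorem in a
few lines, with no dependence on the number of conditions.
\end{abstract}

\section{Introduction}

Deep networks often generalize well even when they have enough parameters to
memorize their training set. One proposed explanation is that trained networks are
\emph{noise-resilient}: on the training inputs, small random changes to the
weights hardly change the output. PAC-Bayesian theory turns this property into a
bound on the test error of the noisy network. It is harder to remove the noise
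from the conclusion, because that seems to require resilience on test inputs,
about which nothing is assumed.

\citet{NK} overcame this difficulty. They order a list of conditions so that each
is stable under noise wherever the earlier ones hold. They then show inductively
that each condition holds on most test inputs, with a new PAC-Bayesian bound at
every step. For ReLU networks there are four kinds of conditions per layer, and
each kind needs its own perturbation bound. The outcome is their main theorem
(their Theorem~4.1), a bound for the original network that avoids the product of
the spectral norms of its weight matrices.

In this paper we show that resilience need not be transferred to the test data
first. The PAC-Bayesian theorem already controls every property of the noisy
network on test data. So it is enough to find one property of the noisy network
that certifies that the \emph{original} network is correct, and that holds on the
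training points with large margin. We give such a property and verify both
requirements in about a page.

\section{Background and related work}

Margin bounds based on the worst-case Lipschitz constant
\citep{BFT,NBS} contain the product of the spectral norms of the layers.
\citet{NBMS} and \citet{AGNZ} replace it by quantities measured on the training
data, but their guarantees concern a stochastic and a compressed network
respectively. The use of margins to derandomize a PAC-Bayesian bound goes back to
\citet{LST} and \citet{McA}. The general recipes of \citet{BCZ} and \citet{BG}
control the effect of noise on all inputs. The method of \citet{NK} needs such
control only on the sample. It is presented again in \citet{Nag}, and \citet{MS}
build on it.

The closest alternative proofs use covering numbers. \citet{WM19} augment the loss
with soft indicators for the layer norms and all interlayer Jacobian norms, and
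cover the resulting computational graph. \citet{LMLK} adapt this to convolutional
ReLU networks. Their bound, like ours, compares Jacobian norms only with layer
norms, pre-activations and the margin. Both papers work with other matrix norms
than \citet{NK}. The simplest of these approaches is the all-layer margin of
\citet{WM20}, which can also avoid inverse pre-activations. It covers each layer
in operator norm, so in its Frobenius-norm form the square root of the width
multiplies every term. The margin and pre-activation terms of \citet{NK} carry no
such factor. These works therefore prove related bounds rather than the same
theorem.

\subparagraph{Our contributions.}
We borrow three ideas. Putting side conditions into the loss is due to \citet{NK}
and \citet{WM19}. Freezing the activations and telescoping over layers, so that
each summand is conditionally Gaussian, is from \citet{NK}. Centering the prior at
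the initialization and searching a grid of variances follows \citet{LC} and
\citet{DR}. The simplification comes from the following steps.
\begin{enumerate}
\item A single test of the noisy network replaces the recursion of generalization
bounds.
\item We telescope in the opposite order to \citet{NK}, so that the change in a
pre-activation is expressed through the Jacobians of the noisy network, which the
test can see. The Jacobians of the original network on test inputs are never
needed.
\item We do not prove that each Jacobian is stable. Only one weighted sum of their
row norms matters at each layer, and this sum bounds its own perturbation. No
spectral norm or random matrix estimate is used.
\item The test quantifies existentially over the norm bounds. The grid over
$\Theta(D^2)$ constants becomes a grid over the noise level alone.
\end{enumerate}

\section{A general PAC-Bayesian framework}

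\subparagraph{Notation.}
The sample $S$ consists of $m$ independent points $z=(x,y)$ drawn from $\D$, with
$y\in\{1,\dots,K\}$. We write $z\sim S$ for a uniformly random point of $S$. A
classifier $f$ with weights $W$ has margin
$M(W,z)=f(x;W)[y]-\max_{i\ne y}f(x;W)[i]$. For $\gamma>0$, put
\[
L_0(W)=\Pr_{z\sim\D}[M(W,z)<0],\qquad
\hat L_\gamma(W)=\Pr_{z\sim S}[M(W,z)<\gamma].
\]
The noise $U$ has independent $\N(0,\sigma^2)$ entries, and $\delta\in(0,1)$. We
write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of
a matrix or a tuple of matrices, and $\|\cdot\|_{2,\infty}$ for the largest
Euclidean norm of a row.

\subsection{A single test}

A \emph{test} is a measurable rule, fixed before seeing $S$, which declares for
all weights $V$ and points $z$ whether $V$ passes or fails at $z$. We run it on
$V=W+U$.
\begin{itemize}
\item The test is \emph{sound} for $W$ if
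$\Pr_U[W+U\text{ passes at }z]\le 1/\sqrt m$ for every $z$ with $M(W,z)<0$.
\item A point $z$ is \emph{safe} for $W$ if
$\Pr_U[W+U\text{ fails at }z]\le 1/\sqrt m$.
\end{itemize}
For a sound test, $L_0(W)$ is at most the fraction of unsafe training points plus
the usual PAC-Bayesian term (Lemma~\ref{lem:test}). We first apply this to the
abstract setting of \citet{NK}. The result for ReLU networks does not depend on
this application.

\subparagraph{Input-dependent properties.}
For $r=1,\dots,R$ we are given a finite set of measurable real functions
$\rho_{r,l}(W,z)$, indexed by $l$, with thresholds $\Delta^\star_{r,l}>0$. The
conditions to be imposed on the training points are
\begin{equation}\label{eq:conditions}
\rho_{r,l}(W,z)>\Delta^\star_{r,l}\qquad\text{for all } r\le R\text{ and all }l.
\end{equation}
Set $R+1$ has the single member $\rho_{R+1,1}=M$, with
$\Delta^\star_{R+1,1}=\gamma$.

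\subparagraph{Ordering of the properties.}
Fix $\sigma>0$ and tolerances $\Delta_{r,l}\le\Delta^\star_{r,l}$. Given $W$ and
$z$, say that set $r$ \emph{moves} if
$|\rho_{r,l}(W+U,z)-\rho_{r,l}(W,z)|>\Delta_{r,l}/2$ for some $l$. The ordering
constraint is that, for all $z$ and all $r\le R+1$,\footnote{This is Equation~(2)
of \citet{NK} in the form required by the union bound in their Appendix~D. Their
display prints ``for all $l$'' in the first event and a strict inequality in the
second.}
\begin{equation}\label{eq:ordering}
\rho_{q,l}(W,z)>0\ \ \forall q<r,\ \forall l
\quad\Longrightarrow\quad
\Pr_U[\text{set $r$ is the first that moves}]\le\frac1{(R+1)\sqrt m}.
\end{equation}

\begin{theorem}\label{thm:abstract}
Fix the properties, the thresholds, $\sigma$ and a prior $P$ independently of $S$.
With probability at least $1-\delta$, every $W$ that obeys \eqref{eq:ordering},
and satisfies \eqref{eq:conditions} at all $z\in S$, has
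\[
L_0(W)\le\hat L_\gamma(W)
+\sqrt{\frac{\KL(\N(W,\sigma^2I)\,\|\,P)+\ln\frac{m+1}\delta}{2m}}
+\frac2{\sqrt m}.
\]
\end{theorem}

This is Theorem~3.1 of \citet{NK} without its factor $R$. The proof
(Appendix~\ref{app:abstract}) tests all the conditions at once, at half their
thresholds. At a misclassified point, the \emph{first} set containing a
nonpositive property is stable under noise, so the noisy classifier fails there.

\section{Application to ReLU networks}

\subparagraph{Notation.}
Let $W=(W_1,\dots,W_D)$ be a network with $H$ units in each hidden layer and
$K\le H$ outputs.\footnote{The proof in \citet{NK} also takes $K\le H$. If $K>H$,
our proof holds with $H$ replaced by $K$ in the definition of $\lambda$ only.}
On input $x$ it computes
\[
h_0=x,\qquad g_d=W_dh_{d-1}\ \ (1\le d\le D),\qquad h_d=A_dg_d\ \ (1\le d<D),
\]
and outputs $f(x;W)=g_D$. Here $A_d$ is the diagonal matrix with entries
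$\mathbf 1[g_d[i]>0]$. For $1\le k\le d\le D$, the Jacobian of $g_d$ with respect
to $g_k$ and its largest row norm are
\[
J_{d/k}=(W_dA_{d-1})\cdots(W_{k+1}A_k),\qquad
\zeta_{d/k}=\|J_{d/k}\|_{2,\infty},
\]
with $J_{d/d}=I$. The initialization $Z$ is independent of $S$. Throughout,
\[
\lambda=\sqrt{2\ln(2D^3H^2\sqrt m)}.
\]

Positive numbers $\alpha^\star_d,\gamma^\star_d,\zeta^\star_{d/k}$ are
\emph{training bounds} for $W$ if, at every point of $S$,
\[
\|h_d\|\le\alpha^\star_d\ \ (0\le d<D),\qquad
\min_i|g_d[i]|\ge\gamma^\star_d\ \ (1\le d<D),\qquad
\zeta_{d/k}\le\zeta^\star_{d/k}\ \ (1\le k\le d\le D).
\]
With $s^\star_d=\sum_{k=1}^d\zeta^\star_{d/k}\alpha^\star_{k-1}$, define as in
\citet{NK}
\[
\B_{\text{layer}}=\max_{1\le d<D}\frac{s^\star_d}{\alpha^\star_d},\qquad
\B_{\text{preact}}=\max_{1\le d<D}\frac{s^\star_d}{\sqrt H\,\gamma^\star_d},\qquad
\B_{\text{output}}=\frac{s^\star_D}{\sqrt H\,\gamma}.
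\]

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$ over $S$, the following holds for all $W$,
all $\gamma>0$, all training bounds for $W$, and all
$B\ge\sqrt H\max\{\B_{\mathrm{layer}},\B_{\mathrm{preact}},\B_{\mathrm{output}}\}$.
Writing $1/\sigma^\star=24\lambda B$,
\[
L_0(W)\le\hat L_\gamma(W)
+\sqrt{\frac1{2m}\left(\frac{\|W-Z\|_F^2}{2(\sigma^\star)^2}
+\ln\frac{m+1}\delta+2\ln\bigl(4+|\log_2B|\bigr)\right)}+\frac2{\sqrt m}.
\]
\end{theorem}

Theorem~4.1 of \citet{NK} states that
\[
L_0(W)\le\hat L_\gamma(W)
+\tilde O\left(D\sqrt{\frac{\|W-Z\|_F^2}{(\sigma^\star)^2m}}\right),
\]
where $1/\sigma^\star$ is of order $\sqrt{H\ln(DH\sqrt m)}$ times the largest of
five terms. These are the three above and two more, $\B_{\text{jac-row-}\ell_2}$
and $\B_{\text{jac-spec}}$. Taking $B$ to be $\sqrt H$ times that larger maximum
gives their theorem, without the factor $D$.

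The doubly logarithmic term is the price of choosing the noise level after seeing
the data, and is among the terms hidden by $\tilde O$. It is at most $2\ln(m+4)$
whenever $2^{-m}\le B\le2^m$. At the same step, the original proof pays
$D^2\log\mathrm{poly}(H,D,m,\gamma)$, which is omitted from its statement as lower
order. Its grid is confined to $1/\gamma\le B=O(\sqrt m)$, where our term is only
doubly logarithmic in $\gamma$ and $m$.

The proof (Appendices~\ref{app:perturbation} and~\ref{app:main}) uses the
following test. Let
\[
\mu_d=\min_i|g_d[i]|\quad(1\le d<D),\qquad \mu_D=M(W,z)/2.
\]

\begin{definition}\label{def:resilient}
Let $t>0$. The network $W$ is \emph{$t$-resilient} at $z$ if there are numbers
$a_0,\dots,a_{D-1}\ge0$, called a \emph{witness}, for which the sums
$s_d=\sum_{k=1}^d\zeta_{d/k}\,a_{k-1}$ (with $s_0=0$) satisfy
\begin{align}
\|h_d\|+t\sqrt H\,s_d&\le a_d &&(0\le d<D),\label{eq:R1}\\
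t\,s_d&<\mu_d &&(1\le d\le D).\label{eq:R2}
\end{align}
\end{definition}

Think of $ts_d$ as the distance by which noise of size $t$ can move a coordinate
of $g_d$. Then \eqref{eq:R1} says that layer $d$ stays within its norm budget
$a_d$, and \eqref{eq:R2} says that no unit flips and the prediction stays correct.
Let $\tau=\lambda\sigma$. We show that, with high probability at any given point,
\[
W\text{ is $3\tau$-resilient}
\ \Longrightarrow\ W+U\text{ is $\tau$-resilient}
\ \Longrightarrow\ W\text{ is correct}.
\]
The first implication makes the training points with margin at least $\gamma$
safe. The second makes the test sound.

\section{Summary and future work}

Both theorems of \citet{NK} follow from one test of the noisy classifier, and both
become stronger. The dependence on the smallest pre-activation remains, and it is
the dominant term in their experiments. A natural next step is to find a sound
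test that tolerates a few flipped units while keeping the present dependence on
the width.

\appendix
\section*{Appendix}

\section{Useful facts}

We use three standard results and nothing else.

\subparagraph{PAC-Bayesian theorem.}
Fix a prior $P$ and a measurable loss $\ell(V,z)\in\{0,1\}$ independently of $S$.
With probability at least $1-\delta$, every distribution $Q$ satisfies
\begin{equation}\label{eq:pacbayes}
\E_{z\sim\D}\E_{V\sim Q}\,\ell(V,z)\le\E_{z\sim S}\E_{V\sim Q}\,\ell(V,z)
+\sqrt{\frac{\KL(Q\|P)+\ln\frac{m+1}\delta}{2m}}.
\end{equation}
This is McAllester's theorem in the form of \citet{See} and \citet{Lan}, combined
with Pinsker's inequality.

\subparagraph{Gaussian tail.}
If $X\sim\N(0,v^2)$ with $v\ge0$, then
$\Pr[|X|>\lambda v]\le2e^{-\lambda^2/2}$.

\subparagraph{Gaussian divergence.}
$\KL(\N(W,\sigma^2I)\,\|\,\N(Z,\sigma^2I))=\|W-Z\|_F^2/(2\sigma^2)$.

\section{PAC-Bayesian lemma}

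\begin{lemma}\label{lem:test}
Fix a test, $\sigma>0$ and a prior $P$ independently of $S$. With probability at
least $1-\delta$, every $W$ for which the test is sound satisfies
\[
L_0(W)\le\Pr_{z\sim S}[z\text{ is not safe for }W]
+\sqrt{\frac{\KL(\N(W,\sigma^2I)\,\|\,P)+\ln\frac{m+1}\delta}{2m}}
+\frac2{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $\ell(V,z)=\mathbf 1[V\text{ fails at }z]$. By the definitions of sound and
safe, every $z$ satisfies
\[
\mathbf 1[M(W,z)<0]-\frac1{\sqrt m}
\ \le\ \E_U\,\ell(W+U,z)
\ \le\ \mathbf 1[z\text{ is not safe}]+\frac1{\sqrt m}.
\]
Substitute these into \eqref{eq:pacbayes} with $Q=\N(W,\sigma^2I)$.
\end{proof}

\section{Proof for Theorem~\ref{thm:abstract}}\label{app:abstract}

Let $V$ pass at $z$ if $M(V,z)\ge\gamma/2$ and
$\rho_{r,l}(V,z)>\Delta^\star_{r,l}/2$ for all $r\le R$ and all $l$.

Suppose $M(W,z)<0$. Let $r\le R+1$ be the least index such that
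$\rho_{r,l}(W,z)\le0$ for some $l$. Then \eqref{eq:ordering} applies to the sets
$1,\dots,r$, so with probability at least $1-1/\sqrt m$ none of them moves. In
that event $\rho_{r,l}(W+U,z)\le\Delta^\star_{r,l}/2$ if $r\le R$, and
$M(W+U,z)<\gamma/2$ if $r=R+1$. Either way $W+U$ fails, so the test is sound.

Suppose $z\in S$ and $M(W,z)\ge\gamma$. By \eqref{eq:conditions},
constraint \eqref{eq:ordering} applies to all $R+1$ sets. With probability at
least $1-1/\sqrt m$ none of them moves, and then $W+U$ passes. So $z$ is safe, and
Lemma~\ref{lem:test} gives the theorem. \qed

\section{Perturbation bounds}\label{app:perturbation}

\subsection{Frozen activations}

Fix any $W$, $z$ and $\sigma>0$, and put $V=W+U$ and $\tau=\lambda\sigma$. Plain
symbols such as $g_d,A_d,\mu_d$ refer to $W$. We write $g_d(V),A_d(V),\mu_d(V)$
and so on for the network $V$. A tilde denotes the network with the weights of $V$
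and the activation matrices of $W$:
\[
\tilde J_{d/k}=(V_dA_{d-1})\cdots(V_{k+1}A_k),\qquad
\tilde\zeta_{d/k}=\|\tilde J_{d/k}\|_{2,\infty},\qquad
\tilde g_d=\tilde J_{d/1}V_1x.
\]
Two observations follow directly from the definitions.
\begin{itemize}
\item[(O1)] If $A_k(V)=A_k$ for all $k<d$, then $g_d(V)=\tilde g_d$, and
$\zeta_{d/k}(V)=\tilde\zeta_{d/k}$ for all $k\le d$.
\item[(O2)] Suppose $\|g_d(V)-g_d\|_\infty\le\epsilon<\max\{\mu_d,\mu_d(V)\}$.
Then $|\mu_d(V)-\mu_d|\le\epsilon$. If $d<D$, then also $A_d(V)=A_d$ and
$\|h_d(V)-h_d\|\le\sqrt H\,\epsilon$.
\end{itemize}

\begin{lemma}\label{lem:noise}
With probability at least $1-1/\sqrt m$ over $U$, for all $1\le j\le d\le D$,
\begin{align}
\|\tilde g_d-g_d\|_\infty
&\le\tau\sum_{k=1}^d\tilde\zeta_{d/k}\,\|h_{k-1}\|,\label{eq:P1}\\
\tilde\zeta_{d/j}
&\le\zeta_{d/j}+\tau\sqrt H\sum_{k=j+1}^d\tilde\zeta_{d/k}\,\zeta_{(k-1)/j}.
\label{eq:P2}
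\end{align}
\end{lemma}

\begin{proof}
Replacing $W_k$ by $V_k$ one layer at a time, from the top down, gives
\[
\tilde g_d-g_d=\sum_{k=1}^d\tilde J_{d/k}\,U_k\,h_{k-1},\qquad
\tilde J_{d/j}-J_{d/j}=\sum_{k=j+1}^d\tilde J_{d/k}\,U_k\,A_{k-1}J_{(k-1)/j}.
\]
Every summand has the form $XU_kY$, where $X=\tilde J_{d/k}$ is independent of
$U_k$ and $Y$ is not random. Given $X$, the entry formed by a row $u$ of $X$ and a
column $v$ of $Y$ has law $\N(0,\sigma^2\|u\|^2\|v\|^2)$. Its absolute value
exceeds $\tau\|u\|\|v\|$ with probability at most
$2e^{-\lambda^2/2}=1/(D^3H^2\sqrt m)$.

Index the summands by $0\le j<k\le d\le D$, with $j=0$ for the first identity.
There are at most $D^3$ of them, and each has at most $H^2$ entries. So with
probability at least $1-1/\sqrt m$ no entry exceeds its bound, and then every
summand satisfies
\[
\|XU_kY\|_{2,\infty}\le\tau\|X\|_{2,\infty}\|Y\|_F.
\]
Both claims follow from the triangle inequality, since $\|\cdot\|_{2,\infty}$ is
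the $\ell_\infty$ norm on column vectors and
$\|A_{k-1}J_{(k-1)/j}\|_F\le\sqrt H\,\zeta_{(k-1)/j}$.
\end{proof}

\subsection{Main lemma}

The next lemma is deterministic. In particular, the witness in part (i) may depend
on $U$.

\begin{lemma}\label{lem:main}
Suppose that \eqref{eq:P1} and \eqref{eq:P2} hold.
\begin{enumerate}
\item[(i)] If $V$ is $\tau$-resilient at $z$, then $M(W,z)>0$.
\item[(ii)] If $W$ is $3\tau$-resilient at $z$, then $V$ is $\tau$-resilient at
$z$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part let $a$ be the witness given by the hypothesis, and put
$\tilde s_d=\sum_{k=1}^d\tilde\zeta_{d/k}\,a_{k-1}$.

(i) We show by induction on $d\le D$ that $A_k(V)=A_k$ for $1\le k<d$ and
$\|h_k\|\le a_k$ for $0\le k<d$. For $d=1$ this says $\|x\|\le a_0$, which is part
of \eqref{eq:R1}. Assume it for $d$. Then (O1) gives $g_d(V)=\tilde g_d$ and
$s_d(V)=\tilde s_d$. By \eqref{eq:P1}, and by \eqref{eq:R2} for $V$,
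\[
\|g_d(V)-g_d\|_\infty\le\tau\tilde s_d<\mu_d(V).
\]
If $d<D$, then (O2) and \eqref{eq:R1} for $V$ give $A_d(V)=A_d$ and
$\|h_d\|\le\|h_d(V)\|+\tau\sqrt H\,\tilde s_d\le a_d$, which completes the step.
If $d=D$, then (O2) gives $M(W,z)/2=\mu_D\ge\mu_D(V)-\tau\tilde s_D>0$.

(ii) Multiply \eqref{eq:P2} by $a_{j-1}$ and sum over $j=1,\dots,d$. Since
\eqref{eq:R1} for $W$ gives $\tau\sqrt H\,s_{k-1}\le a_{k-1}/3$, we obtain
\[
\tilde s_d\le s_d+\sum_{k=2}^d\tilde\zeta_{d/k}\,\tau\sqrt H\,s_{k-1}
\le s_d+\frac{\tilde s_d}3.
\]
Hence $2\tilde s_d\le3s_d$. By \eqref{eq:P1}, the bounds $\|h_k\|\le a_k$, and
\eqref{eq:R2} for $W$,
\[
\|\tilde g_d-g_d\|_\infty\le\tau\tilde s_d<\mu_d\qquad(1\le d\le D).
\]
Applying (O1) and (O2) for $d=1,2,\dots$ in turn shows that $V$ and $W$ have the
same activation matrices. So $g_d(V)=\tilde g_d$ and $s_d(V)=\tilde s_d$ for all
$d$, and (O2) yields
\begin{align*}
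\|h_d(V)\|+\tau\sqrt H\,\tilde s_d
&\le\|h_d\|+2\tau\sqrt H\,\tilde s_d\le\|h_d\|+3\tau\sqrt H\,s_d\le a_d
&&(1\le d<D),\\
\mu_d(V)&\ge\mu_d-\tau\tilde s_d>3\tau s_d-\tau\tilde s_d\ge\tau\tilde s_d
&&(1\le d\le D).
\end{align*}
Together with $\|x\|\le a_0$, this shows that $a$ is also a witness for $V$.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

\subparagraph{The test.}
Condition on $Z$. For each integer $n$ let
\[
\tau_n=\frac{2^{-n}}{12},\qquad \sigma_n=\frac{\tau_n}\lambda,\qquad
P_n=\N(Z,\sigma_n^2I),\qquad \delta_n=\frac\delta{(|n|+3)^2}.
\]
Let $V$ pass the $n$th test at $z$ if it is $\tau_n$-resilient at
$z$.\footnote{This test is measurable. Since $s_d$ is nondecreasing in
$a_0,\dots,a_{d-1}$, a witness exists exactly when the sequence defined
recursively by equality in \eqref{eq:R1} satisfies \eqref{eq:R2}.}
By Lemmas~\ref{lem:noise} and~\ref{lem:main}, at noise level $\sigma_n$ this test
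is sound for every $W$, and every point at which $W$ is $3\tau_n$-resilient is
safe. Since $\sum_{n\in\mathbb Z}\delta_n\le\delta$, with probability at least
$1-\delta$ the conclusion of Lemma~\ref{lem:test} holds for all $n$, with
parameters $\sigma_n,P_n,\delta_n$.

\subparagraph{The training points.}
Given $W$, $\gamma$, training bounds and $B$, choose $n$ with $B<2^n\le2B$. Put
$t=3\tau_n$, so that $2tB<1/2$. Let $z\in S$ have $M(W,z)\ge\gamma$, and take
$a_d=2\alpha^\star_d$. Then $\|x\|\le a_0$ and $s_d\le2s^\star_d$. The lower bound
on $B$ gives, for $1\le d<D$,
\[
\|h_d\|+t\sqrt H\,s_d\le(1+2tB)\,\alpha^\star_d\le a_d,\qquad
ts_d\le2tB\gamma^\star_d<\mu_d,
\]
and also $ts_D\le2tB\gamma<\gamma/2\le\mu_D$. So $W$ is $3\tau_n$-resilient at
$z$. The fraction of unsafe training points is therefore at most
$\hat L_\gamma(W)$.

\subparagraph{The bound.}
We have $\sigma_n\ge1/(24\lambda B)=\sigma^\star$ and $|n|\le1+|\log_2B|$. Hence
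\[
\KL(\N(W,\sigma_n^2I)\,\|\,P_n)\le\frac{\|W-Z\|_F^2}{2(\sigma^\star)^2},\qquad
\ln\frac{m+1}{\delta_n}\le\ln\frac{m+1}\delta+2\ln\bigl(4+|\log_2B|\bigr).
\]
Substituting these into Lemma~\ref{lem:test} proves the theorem. \qed

\end{document}
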